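# FROM POWER TO SUCCESS: SHARP WORST-CASE GUARANTEES FOR FILTERING WITH AN EXACT Q-FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-filtered decoding (QFD) treats token filtering as a hypothesis test, and bounds the success probability from below in terms of the test's power. We determine the best bound of this kind for whole generations. We fix a prompt, assume the exact Q-function, and let success be random given the text, since otherwise QFD always succeeds. For a sequential test corrected for overshoot, the gain that can be guaranteed at a given drop rate is set by the *tangent* to the ROC curve. Mixtures of one-pass *band filters* approach this gain. When the curve is concave, no intervention that keeps the tokens preceding its first rejection can guarantee more, even with full knowledge of the model.

From this we obtain the exact worst-case gain under every assumption on the ROC curve that is preserved when the power increases. For example, with base success rate $p$, power $\beta\ge\alpha$ at type-I error $\alpha$ multiplies the success rate by $1-\alpha+\alpha\log\alpha/\log s$ at drop rate $\alpha$, provided $s=p\alpha+(1-p)\beta\le\alpha^p$. With no limit on the drop rate, an AUC of $A\ge1/2$ multiplies the odds of failure by $2(1-A)$. The same formulas hold for QFD's own score and drop rate in the limit where each token can lower the value only slightly. QFD itself does not attain them: on a family of models whose AUC tends to one, its gain tends to zero at every threshold.

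## 1 INTRODUCTION

A language model that usually succeeds can be improved by watching it generate and stepping in when failure becomes likely. Every false alarm disturbs a response that needed no help. One would therefore like to know how much improvement a monitor of given accuracy can deliver, when only a given fraction of the successful responses may be disturbed.

Reweighting methods use a value estimate at every step and leave this fraction uncontrolled (Yang & Klein, 2021; Mudgal et al., 2023). Value-filtered decoding controls it by rejecting only tokens of low value (Einbinder et al., 2026). Work on agent monitors finds that accurate failure prediction need not produce a useful intervention (Vasudev et al., 2026; Jain & Vedam, 2026). Appendix A discusses related work further.

Q-filtered decoding (Anonymous, 2026; see also Davidov et al., 2026) makes the link to testing explicit. Its *drop rate* is the type-I error of a sequential test of the hypothesis that the generation will succeed. Its analysis bounds the ratio of the new success rate to the old one by a factor $\Theta$ that is nondecreasing in the power at each state, and shows that thresholding the Q-function maximizes $\Theta$.

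That analysis does not determine how much can be gained. The factor $\Theta$ is an infimum over successful completions, so for QFD it equals one as soon as one such completion meets no state at which the filter acts. The experiments report the area under the ROC curve (AUC) of the sequential test, but no result relates that curve to the success rate.

**Our contribution**

We give this relation exactly, for a fixed prompt, the exact Q-function and a reward that may be random. Section 3 defines *sequential interventions*, which include the removed-fraction policies of Anonymous (2026). It also defines a *tail-mean score*, whose test does not overshoot its threshold.

In Section 4 we introduce the band filter. Theorem 4.1 shows that it raises the success rate of the rejected generations to that of the generations that were only just rejected. Theorem 4.2 shows that, for a concave ROC curve, no sequential intervention can guarantee more than mixtures of band filters do. Theorem 4.3 needs no concavity. It identifies a two-parameter family of power-law curves that is extremal for every lower bound on power, and Corollary 4.4 evaluates the resulting guarantee.

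Section 5 recovers these guarantees with the score and the drop rate of Anonymous (2026), in the limit of small downward steps. Section 6 shows that a hard threshold can forfeit nearly the whole gain.

## 2 NOTATIONS

Fix a prompt. The base policy $\pi$ draws tokens $Y_t$ from a finite vocabulary until it emits $\texttt{eos}$ or reaches a maximum length. We write $Y=Y_{1:T}$ for the completion and $S_t$ for the state before step $t$. The *candidates* at a state are the tokens of positive base probability.

The outcome $R\in\{0,1\}$ satisfies $P(R=1\mid Y)=r(Y)\in[0,1]$, and given $Y$ it is independent of the sampler's randomness. We call $(\pi,r)$ an *instance*, and set

$$V(S_t):=P_\pi(R=1\mid S_t),\qquad Q(S_t,Y_t):=P_\pi(R=1\mid S_t,Y_t).$$

Throughout, the base success rate $p:=V(S_1)\in(0,1)$ is fixed, and $q:=1-p$.

QFD with threshold $c\in(0,1]$ removes the candidates $y$ with $Q(S_t,y)<\min\{c,\max_{y'}Q(S_t,y')\}$ and renormalizes. It never emits a token of Q-value zero. If $r$ takes only the values 0 and 1, QFD therefore succeeds with probability one, and for small $c$ it drops nothing. A trade-off arises only when uncertainty remains after the last token. Allowing $r\in[0,1]$ covers noisy judges, and also calibrated probes, as explained after Theorem 4.1.

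## 3 PROBLEM SETUP

**Definition 3.1 (Sequential intervention).** *A sequential intervention has a rejection time $\tau\in\{1,\dots,T\}\cup\{\infty\}$, where the event $\{\tau=t\}$ is determined by $Y_{1:t}$ and an independent seed. Its output $Y'$ equals $Y$ if $\tau=\infty$, and otherwise is a completion that begins with $Y_{1:\tau-1}$. Its gain is $\mathbb E\,r(Y')-p$, and its drop rate is $\mathrm{DR}:=P(\tau<\infty\mid R=1)$.*

Every policy supported on the candidates is a sequential intervention whose drop rate is the one defined by Anonymous (2026); see Appendix B. A *mixture* uses the seed to choose among finitely many interventions, one of which may be the base policy. Its gain and drop rate are the corresponding averages.

We describe a test by a score that is low when failure is likely.

**Definition 3.2 (Curve of a score).** *Rank the base completions by their score, breaking ties at random. The curve $H(s)$ is the probability that a completion succeeds and lies in the lowest-ranked fraction $s$.*

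Such an $H$ is nondecreasing and 1-Lipschitz, with $H(0)=0$ and $H(1)=p$. We call any function with these properties a *curve*. Rejecting the lowest fraction $s$ gives type-I error $H(s)/p$ and power $(s-H(s))/q$. Thus $H$ is the ROC curve in other coordinates. A lower $H$ means a more powerful test, and a convex $H$ means a concave ROC curve. The AUC $A$ satisfies

$$pq\,(1-A)=\int_0^1H(s)\,ds-\frac{p^2}{2}.\tag{1}$$

Anonymous (2026) uses the *minimum score* $M:=\min_tQ(S_t,Y_t)$, to which we return in Section 5. A single token can carry this score far past a threshold, and we first remove that overshoot.

Sort the candidates at $S_t$ by increasing Q-value, and sample $Y_t$ by inverting their cumulative distribution at a uniform variable $U_t$. Let $Q_t(u)$ be the Q-value of the candidate selected by $u\in(0,1]$. The *tail-mean score* $L$ is given by

$$\ell_t(u):=\frac1u\int_0^uQ_t(v)\,dv,\qquad L:=\min_{t\le T}\ell_t(U_t)\in[0,p].$$

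It requires only the probabilities and Q-values that QFD already computes. We write $F(c):=P(L\le c)$.

**Lemma 3.3 (No overshoot).** *For every $c\in[0,p]$,*

$$P(L\le c,\ R=1)=c\,F(c).\tag{2}$$

*Hence the curve of $L$ is $H(s)=s\,c(s)$, where $c(s):=\inf\{c:F(c)\ge s\}$.*

In Section 4, the curve of an instance means the curve of $L$.

## 4 BAND FILTERING AND ITS OPTIMALITY

Fix thresholds $0\le a<c\le p$. The *band filter* proceeds as follows.

1. Follow the base policy until the first step $\tau$ with $\ell_\tau(U_\tau)\le c$.
2. At that step, redraw $u$ with density proportional to $(Q_\tau(u)-a)\,\mathbf 1\{a<\ell_\tau(u)\le c\}$.
3. At each later step, draw $u$ with density proportional to $(Q_t(u)-a)\,\mathbf 1\{\ell_t(u)>a\}$.

The filter makes one pass, uses no lookahead, and remembers only whether it has rejected.

To state its guarantee, call $sH'(s)-H(s)$ the *tangent gain* at $s$. For a differentiable ROC curve $\beta(\alpha)$, it equals $pq(\beta-\alpha\beta')/(p+q\beta')$, where $\beta-\alpha\beta'$ is the intercept of the tangent. For $\gamma,\kappa\ge0$, we say that $H$ is *$(\gamma,\kappa)$-bounded* if

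$$sH'(s)-H(s)\le\gamma+\kappa H(s)\quad\text{for almost every }s.\tag{3}$$

The least nondecreasing concave majorant of the tangent gain, as a function of the type-I error, is then

$$\Lambda_H(\alpha):=\inf\{\gamma+\kappa p\alpha:\ H\text{ is }(\gamma,\kappa)\text{-bounded}\},\qquad\alpha\ge0.$$

**Theorem 4.1 (Tangent guarantee).** *Consider any instance, with curve $H$. If $F(c)>0$, then $F(c)>F(a)$, the band filter has drop rate $cF(c)/p$, and*

$$\mathrm{gain}\ \ge\ F(c)\big(P(R=1\mid a<L\le c)-c\big)=\frac{(c-a)F(a)F(c)}{F(c)-F(a)}.\tag{4}$$

*Moreover, for every $\alpha\in(0,1]$, the supremum of the gain over mixtures of band filters with drop rate at most $\alpha$ is at least $\Lambda_H(\alpha)$.*

The rejected generations would have succeeded at rate $c$. After filtering, they succeed at least as often as the base generations whose score lies in the band $(a,c]$. The thresholds and mixture weights can be chosen from $F$ alone.

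The proof, in Appendix C.1, shows that the filter's density with respect to the base law is

$$W=\mathbf 1\{L>c\}+\frac{r(Y)-a}{c-a}\,\mathbf 1\{a<L\le c\}.\tag{5}$$

Since $W$ depends only on $L$ and $r(Y)$, the theorem also applies to some imperfect probes of a deterministic reward. Suppose that the probe takes values in $[0,1]$, and that its estimate for each non-final token is the $\pi$-average of its estimates at the next step. Let $r$ be its final estimate, and suppose that $P(R=1\mid L,r)=r$. The probe is then the exact Q-function of $(\pi,r)$, and the curve, gain and drop rate of that instance equal the true ones.

The next theorem shows that the guarantee cannot be improved.

**Theorem 4.2 (No intervention beats the tangent).** *Let $H$ be a convex curve and $\epsilon>0$. There is an instance on a two-token vocabulary, with curve $P\le H$, on which every sequential intervention satisfies*

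$$\mathrm{gain}\le\Lambda_H(\mathrm{DR}+\epsilon).$$

*If $H$ is piecewise linear, one can take $P=H$, and the bound is $\Lambda_H(\mathrm{DR})$. In both cases the minimum score also has curve $P$, and no candidate lowers the value by more than $\epsilon$.*

Both tokens are candidates at every state of this instance. The bound therefore applies to every policy, including those obtained by fine-tuning or activation steering, however much data they use. The proof is in Appendix C.2.

One consequence is that a more powerful test can guarantee less. Let $p=1/2$. The curve $H(s)=s^2/2$ is $(0,1)$-bounded, so $\Lambda_H(1/4)\le1/8$. The polygon through $(0,0)$, $(1/2,1/8)$ and $(1,1/2)$ lies above it, yet guarantees a gain of $1/4$ at the same drop rate.

We now find the best guarantee that *is* monotone in the power, as $\Theta$ is. A *power condition* is a nonempty set $\mathcal P$ of curves that contains every curve lying below one of its members. Lower bounds on the AUC, on a partial AUC, or on the power at given levels are examples.

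For $\gamma\in[0,q]$ and $\kappa\ge0$, put $K:=1+\kappa$ and $g:=\min\{p,(q-\gamma)/\kappa\}$, with $g:=p$ if $\kappa=0$. Define

$$H_{\gamma,\kappa}(s):=\begin{cases}\Big[\big(g+\frac\gamma K\big)\big(\frac{s}{q+g}\big)^K-\frac\gamma K\Big]_+,&s\le q+g,\\[4pt] s-q,&s\ge q+g.\end{cases}\tag{6}$$

**Theorem 4.3 (Sharp guarantee under any power condition).** *Let $\mathcal P$ be a power condition and $\alpha\in(0,1]$, and set*

$$\Lambda_{\mathcal P}(\alpha):=\inf\{\gamma+\kappa p\alpha:\ H_{\gamma,\kappa}\in\mathcal P\}.$$

*Then*

$$\inf_{\text{instances with curve in }\mathcal P}\ \ \sup_{\mathrm{DR}\le\alpha}\ \mathrm{gain}\ =\ \Lambda_{\mathcal P}(\alpha),$$

*whether the supremum ranges over all sequential interventions or only over mixtures of band filters.*

In the worst case, then, knowing the whole model is worth no more than knowing $F$ and the current Q-values. The proof is in Appendix C.3. Appendix C.4 evaluates the infimum in three cases.

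**Corollary 4.4 (Closed forms).**

*(a) Let $0<\alpha\le\beta<1$ and $s:=p\alpha+q\beta$. Let $\mathcal P$ require power at least $\beta$ at type-I error $\alpha$, that is, $H(s)\le p\alpha$. Then $\Lambda_{\mathcal P}(\alpha)=\kappa_0p\alpha$, where $\kappa_0$ is the least $\kappa$ with $H_{0,\kappa}(s)\le p\alpha$. If $s\le\alpha^p$, the guaranteed success rate is*

$$p\Big(1-\alpha+\alpha\,\frac{\log\alpha}{\log s}\Big).$$

*(b) Let $\mathcal P$ require AUC at least $A\in[1/2,1)$. At $\alpha=1$, the guaranteed success rate $p^\star$ satisfies*

$$\frac{1-p^\star}{p^\star}=2(1-A)\,\frac{1-p}{p}.$$

*(c) For the same $\mathcal P$, suppose that $1-A\le p/(2+2p)$. Then for every $\alpha\in(0,1]$,*

$$\Lambda_{\mathcal P}(\alpha)\le\Big(\sqrt{1+\frac{q}{2p(1-A)}}-1\Big)\,p\alpha,$$

*and the ratio of the two sides tends to one as $\alpha\to0$.*

Part (a) is the sharp trajectory-level counterpart of $\Theta$. Parts (b) and (c) measure the cost of preservation. For scale, take $p=0.789$ and $A=0.970$, the pooled figures of one task in Table 4 of Anonymous (2026), and treat them as describing a single prompt. With no limit on the drop rate, a success rate of $0.984$ is guaranteed. At drop rate $0.05$, no sequential intervention can guarantee more than $0.842$.

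## 5 THE MINIMUM SCORE AND REMOVED-FRACTION POLICIES

Section 4 departs from Anonymous (2026) in two ways: it uses $L$ in place of $M$, and its filter remembers a rejection that cannot be read from the text. Neither is needed when the value falls gradually. An instance has *$\epsilon$-small steps* if $Q(S_t,y)\ge V(S_t)-\epsilon$ for every state and candidate. Upward steps are unrestricted.

For $0\le a<c<p$ and $h:=c-a$, the *band policy* reweights the candidates as follows.

- While every emitted token has had Q-value above $c$, it multiplies $\pi$ by $\min\{1,(Q-a)_+/h\}$.
- Afterwards, it multiplies $\pi$ by $(Q-a)_+$.

At states it cannot reach, it follows $\pi$. This is an ordinary policy, and in this section drop rates are computed from removed fractions, as in Anonymous (2026). Let $F_M(c):=P(M\le c)$.

**Proposition 5.1 (Guarantee with overshoot).** *On any instance with $F_M(c)>0$, let $\omega:=c-P(R=1\mid M\le c)\ge0$ be the mean overshoot. If $\omega<h$, then $F_M(c)>F_M(a)$, the band policy has drop rate at most $(c-\omega)F_M(c)/p$, and*

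$$\mathrm{gain}\ \ge\ \frac{(h-\omega)^2F_M(c)^2}{h\,\big(F_M(c)-F_M(a)\big)}-(h-\omega)F_M(c).$$

At $\omega=0$ this has the form of equation 4, and $\epsilon$-small steps give $\omega\le\epsilon$.

**Theorem 5.2 (Small steps).** *Let $\mathcal P$ be a power condition that is closed under uniform limits, and let $\alpha\in(0,1]$. Consider the instances with $\epsilon$-small steps whose minimum score has its curve in $\mathcal P$. As $\epsilon\to0$, the infimum over these instances of the supremum of the gain at drop rate at most $\alpha$ tends to $\Lambda_{\mathcal P}(\alpha)$. This holds both for mixtures of band policies and for all sequential interventions.*

The conditions in Corollary 4.4 are closed, so its formulas carry over. The proofs are in Appendix D.

## 6 HARD THRESHOLDS CAN LOSE THE GAIN

QFD uses a most powerful test at every state. Nevertheless, a nearly perfect ROC curve does not ensure that it gains a fixed amount.

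**Theorem 6.1 (Separation from QFD).** *Let $n\ge2$, let $p$ be a multiple of $1/n$, and let $k:=\lceil2\log_2n\rceil$. There is an instance with $1/n$-small steps and maximum length $kn^2+1$ such that:*

1. *both scores have AUC at least $1-1/(qn)$;*
2. *QFD with the exact Q-function gains at most $k/n$, at every threshold;*
3. *for every $c\in(0,p]$, the band filter with $a=0$ has drop rate at most $c/p$ and fails with probability at most $1/(cn)$.*

Fix a rational $p$ and take $c$ of order $n^{-1/2}$. The band filter's success rate then tends to one and its drop rate to zero, while QFD's success rate tends to $p$.

The cause is that repeated masking confines QFD to prefixes that the base model almost never produces. The ROC curve says almost nothing about those prefixes. The band filter avoids this because its density in equation 5 is bounded. The proof is in Appendix E.

## 7 DISCUSSION

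We determined the success rate that the power of a sequential Q-test guarantees at each drop rate. The guarantee comes from the slope of the ROC curve, and its worst cases are the power laws of equation 6. Soft filters with two thresholds approach it, whereas a hard threshold need not.

The results have four limitations.

- They assume an exact Q-function or, for Theorem 4.1, a consistent and calibrated probe. We do not analyze the error in estimating $Q$ or $F$, and we report no experiments.
- They hold prompt by prompt. An AUC pooled over prompts guarantees nothing: if every prompt has value 0 or 1, the pooled AUC is one and no filter helps.
- They are worst-case statements, and a particular model may allow a larger gain.
- Theorem 4.2 concerns the drop rate and retention under shared random draws. It does not cover methods that revise earlier tokens, or the maximal coupling retention rate of Davidov et al. (2026).

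## A RELATED WORK

The closest results are those of Einbinder et al. (2026), Anonymous (2026) and Davidov et al. (2026). The testing viewpoint, the control of unnecessary interventions and the minimum score come from these papers. The optimality theorem for QFD concerns the bound $\Theta$ under constraints at each state. Ours concerns the success rate itself, under a constraint on the drop rate.

Vasudev et al. (2026) express the effect of an intervention through measured recovery and disruption rates. Jain & Vedam (2026) combine a monitor's error rates with the success probability of an independent restart. In both, the chance of recovery is a separate input. We derive it from the ROC curve, for interventions that cannot restart. EsfandyariDoulabi et al. (2026) study the difference between pooled and within-task AUC. Rohatgi et al. (2025) and Zhu & Lu (2026) analyze how value errors accumulate during guided sampling, whereas the obstruction in Theorem 4.2 is present with exact values.

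Several of our tools are classical:

- For a continuous martingale, equation 2 is Doob's maximal identity.
- Equation 5 is a discrete analogue of a martingale of Azéma & Yor (1979), of the kind used to hedge barrier options (Brown et al., 2001).
- The instance in Theorem 4.2 is a finite, reflected form of the martingale of Dubins & Gilat (1978).
- Thresholding a running mean of sorted posterior probabilities follows Sun & Cai (2007). Fischer & Ramdas (2024) remove overshoot from sequential tests by a different method.
- With $a=0$, step 3 of the band filter is the Bayes reweighting used by Yang & Klein (2021).

## B PROOFS FOR SECTION 3

**Policies are sequential interventions.** A policy $\mu$ supported on the candidates has removed fraction $\varphi$ given by $1-\varphi=(\mu/\pi)/\max(\mu/\pi)$. Thus $\pi(1-\varphi)=Z\mu$ for some $Z\le1$ at each state.

Reject each base token with probability $\varphi$. After a rejection, redraw that token and all later ones from $\mu$. Before a rejection, the next output token has law $\pi(1-\varphi)+(1-Z)\mu=\mu$, so the output has law $\mu$. The drop rate is

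$$\mathbb E_\pi\Big[1-\prod_t\big(1-\varphi(Y_t\mid S_t)\big)\,\Big|\,R=1\Big],$$

which is equation 4 of Anonymous (2026).

The noise that selects $Y_t$, such as $U_t$, can be generated from $Y_{1:t}$ and an independent seed, so a rejection time may depend on it. In particular, the first disagreement between two policies run on shared draws is a rejection time.

**Proof of equation 1.** The rank of a successful completion has distribution function $H/p$, and the rank of a failed one has density $(1-H')/q$. Hence $pq(1-A)=\int H(1-H')=\int H-p^2/2$. □

**Proof of Lemma 3.3.** The function $\ell_t$ is continuous and nondecreasing, with $\ell_t\le Q_t$ and $\ell_t(1)=V(S_t)$. For $z\le V(S_t)$, the set $\{\ell_t\le z\}$ is therefore empty or an interval $(0,\theta]$ with $\ell_t(\theta)=z$. In both cases,

$$\int_{\{\ell_t\le z\}}(Q_t(u)-z)\,du=0.\tag{7}$$

Let $\tau$ be the first step with $\ell_\tau(U_\tau)\le c$. If step $t$ is reached with $\tau\ge t$, then $V(S_t)\ge c$. Indeed, $V(S_1)=p$, and $V(S_t)=Q_{t-1}(U_{t-1})>c$ for $t>1$. Equation 7 now gives

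$$\mathbb E[(R-c)\mathbf 1\{\tau=t\}]=\mathbb E[(Q_t(U_t)-c)\mathbf 1\{\tau=t\}]=0.$$

Summing over $t$ proves equation 2.

For $c=c(s)$, the point $s$ lies in $[F(c-),F(c)]$. The curve is linear on this interval. By equation 2 and its left limit, its values at the endpoints are $cF(c-)$ and $cF(c)$. Thus $H(s)=cs$. □

## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.1

**Lemma C.1 (From chords to tangents).** *Let $F$ be a distribution function on $[0,p]$ whose quantile function satisfies $s\,c(s)=H(s)$ on $(0,1)$, for a curve $H$. Let $\gamma,\kappa\ge0$, and suppose that*

$$(c-a)F(a)F(c)\le\big(\gamma+\kappa cF(c)\big)\big(F(c)-F(a)\big)\tag{8}$$

*for all continuity points $0<a<c<p$ of $F$. Then $H$ is $(\gamma,\kappa)$-bounded.*

*Proof.* The function $c(s)=H(s)/s$ is continuous and nondecreasing, and $sH'-H=s^2c'$ almost everywhere. It suffices to consider $s\in(0,1)$ with $c'(s)>0$.

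At such a point, $c(s')<c(s)<c(s'')$ whenever $s'<s<s''$. Hence $c:=c(s)$ lies in $(0,p)$ and $F(c-)=F(c)=s$.

Let $a\uparrow c$ through continuity points, and put $s_a:=F(a)$. Then $s_a<s$ and $s_a\to s$. Once $s_a>0$, we have $c(s_a)\le a<c(s')$ for all $s'>s_a$, so $c(s_a)=a$ by continuity. Dividing equation 8 by $s-s_a$ and passing to the limit gives $s^2c'(s)\le\gamma+\kappa H(s)$. □

*Proof of Theorem 4.1.* The filter rejects exactly when $L\le c$, so equation 2 gives its drop rate.

We next compute the law of the variables $u$ that select the output tokens. Consider a state reached without rejection, and let $\theta$ be the length of $\{\ell_t\le c\}$. This is the probability of rejecting there. By equation 7 with $z=c$ and with $z=a$, the normalizer in step 2 is

$$\int_{\{\ell_t\le c\}}(Q_t-a)-\int_{\{\ell_t\le a\}}(Q_t-a)=(c-a)\theta.$$

The density of rejecting and then redrawing $u$ is therefore $(Q_t(u)-a)/(c-a)$ on $\{a<\ell_t\le c\}$.

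At each later step, $V(S_t)$ is the Q-value of the previous token and exceeds $a$. By equation 7, the normalizer in step 3 is $V(S_t)-a$. The product of these densities telescopes to $(r(Y)-a)/(c-a)$. The sequences that arise after a rejection are exactly those in $B:=\{a<L\le c\}$. This proves equation 5.

By equation 2,

$$\mathbb E[(r-a)\mathbf 1_B]=cF(c)-aF(a)-a\big(F(c)-F(a)\big)=(c-a)F(c)>0.$$

So $P(B)>0$, and $b:=\mathbb E[r\mid B]$ satisfies $P(B)(b-a)=(c-a)F(c)$. Jensen's inequality gives $\mathbb E[r(r-a)\mid B]\ge b(b-a)$. Hence

$$\mathbb E[Wr]\ \ge\ p-cF(c)+\frac{P(B)\,b\,(b-a)}{c-a}=p+F(c)(b-c).$$

Substituting $b=(cF(c)-aF(a))/(F(c)-F(a))$ gives equation 4.

For the last claim, let $f(d)$ be the supremum of the gain over mixtures with $p\cdot\mathrm{DR}\le d$. This function is nonnegative, bounded and concave on $[0,\infty)$. It therefore has a supporting line $\gamma+\kappa d$ at $d=p\alpha$, with $\gamma,\kappa\ge0$.

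Each band filter gains at most $\gamma+\kappa cF(c)$. Together with equation 4, this gives equation 8, which is trivial when $F(c)=0$. By Lemma C.1, $H$ is $(\gamma,\kappa)$-bounded, and so $f(p\alpha)=\gamma+\kappa p\alpha\ge\Lambda_H(\alpha)$.

The argument is unchanged if each filter's gain is replaced by its lower bound in equation 4. The mixture can thus be chosen from $F$. □

### C.2 Proof of Theorem 4.2

**The instance.** Let $P$ be a convex piecewise linear curve. Choose $0=s_0<s_1<\dots<s_n=1$ so that $[0,s_1]$ is its first maximal linear piece and $P$ has constant slope $b_j$ on $[s_{j-1},s_j]$. Then $b_1\le\dots\le b_n$.

Put $x(s):=P(s)/s$ and $x_j:=x(s_j)$. The function $x$ is constant on $(0,s_1]$, and continuous and strictly increasing on $[s_1,1]$. Refine the partition of $[s_1,1]$ until $x_j-x_{j-1}\le\epsilon$ for all $j\ge2$.

The vocabulary is $\{\texttt{go},\texttt{eos}\}$, and generation starts at node $n$.

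- At node $j\ge2$, the token $\texttt{go}$ has probability $s_{j-1}/s_j$ and leads to node $j-1$. The token $\texttt{eos}$ ends the generation with $r=b_j$.
- At node 1, the two tokens are equally likely. Both end the generation, whose maximum length is $n$, with $r=b_1$.

Node $j$ is reached with probability $s_j$ and has value $x_j$. The base success rate is thus $p$, and the steps are $\epsilon$-small.

**Its curves.** The minimum score is strictly increasing in the index of the final node, so its curve is $P$.

For the tail-mean score, suppose that generation ends at node $j$, and put $\sigma:=s_jU_T$. Given $j$, this variable is uniform on $(s_{j-1},s_j)$, so it is uniform on $(0,1)$. Direct integration gives $\ell_T(U_T)=x(\sigma)$. The earlier values of $\ell_t(U_t)$ are at least $x_j$. Hence $L=x(\sigma)$, and its curve is $s\,x(s)=P(s)$ by Lemma 3.3.

**The bound.** Suppose that $P$ is $(\gamma,\kappa)$-bounded. Letting $s\downarrow s_{j-1}$ in equation 3 gives

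$$b_j-(1+\kappa)x_{j-1}\le\gamma/s_{j-1},\qquad j\ge2.\tag{9}$$

For any sequential intervention, $p\cdot\mathrm{DR}=\mathbb E[r(Y);\tau<\infty]=\mathbb E[Q(S_\tau,Y_\tau);\tau<\infty]$. Therefore

$$\mathrm{gain}-\kappa p\cdot\mathrm{DR}=\mathbb E\big[r(Y')-(1+\kappa)Q(S_\tau,Y_\tau);\ \tau<\infty\big].$$

A rejection at node $j$ leaves $r(Y')\le b_j$. If the rejected token would have ended the generation, its Q-value is $b_j$ and the integrand is nonpositive. Otherwise its Q-value is $x_{j-1}$, and equation 9 bounds the integrand by $\gamma/s_{j-1}$.

The second case has probability $s_{j-1}\rho_j$. Here $\rho_j$ is the probability, over the seed, that the intervention first rejects at node $j$ when shown the sequence $\texttt{go},\texttt{go},\dots$ These seed events are disjoint, so $\sum_j\rho_j\le1$. It follows that

$$\mathrm{gain}\le\gamma+\kappa p\cdot\mathrm{DR}.$$

Taking the infimum over $(\gamma,\kappa)$ proves the theorem for piecewise linear $H$.

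**General convex curves.** Fix an integer $m\ge1/(p\epsilon)$. For $0\le i\le m$, take the tangent to $H$ at $i/m$, using the right derivative for $i<m$ and the left derivative for $i=m$. Let $P$ be the maximum of these lines. It is a convex piecewise linear curve with $P\le H$, and it agrees with $H$ at each $i/m$.

Let $H$ be $(\gamma,\kappa)$-bounded. By convexity, equation 3 extends to the one-sided derivatives at every point. Take $s$ inside a linear piece of $P$, and let $i$ be the least index whose tangent contains that piece.

If $i\ge1$, tangent $i-1$ has smaller slope and lies strictly above tangent $i$ to the left of $(i-1)/m$. Hence $s\ge(i-1)/m$, and $P(s)\ge H(i/m)-1/m$. The last inequality is trivial for $i=0$. The tangent gain is constant along a line, so

$$sP'(s)-P(s)\le\gamma+\kappa H(i/m)\le\gamma+\kappa p\epsilon+\kappa P(s).$$

Thus $P$ is $(\gamma+\kappa p\epsilon,\kappa)$-bounded. On its instance, $\mathrm{gain}\le\gamma+\kappa p(\mathrm{DR}+\epsilon)$. Since $P$ does not depend on $(\gamma,\kappa)$, we may again take the infimum. □

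### C.3 Proof of Theorem 4.3

**Lemma C.2 (Extremal curves).** *Let $\gamma\in[0,q]$ and $\kappa\ge0$. Then $H_{\gamma,\kappa}$ is a convex $(\gamma,\kappa)$-bounded curve. If a Lipschitz function $G$ on $[0,1]$ satisfies equation 3 and $G(s)\ge(s-q)_+$, then $G\ge H_{\gamma,\kappa}$.*

*Proof.* The first piece of equation 6 is convex, starts at 0 and ends at $g$. Its final slope is at most $(\gamma+Kg)/(q+g)\le1$, because $\gamma+\kappa g\le q$. So $H_{\gamma,\kappa}$ is a convex curve.

Equation 3 is trivial where the curve vanishes, and is an equality on the rest of the first piece. The second piece has positive length only if $g=(q-\gamma)/\kappa$. There the tangent gain is $q=\gamma+\kappa g\le\gamma+\kappa H_{\gamma,\kappa}(s)$.

For $G$, equation 3 says that $(G(s)+\gamma/K)s^{-K}$ is nonincreasing. Since $G(q+g)\ge g$ and $G\ge0$, this gives $G\ge H_{\gamma,\kappa}$ on $[0,q+g]$. Beyond that point, the claim is the hypothesis $G(s)\ge s-q$. □

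*Proof of Theorem 4.3.* Every curve lies above $(s-q)_+=H_{q,0}(s)$. Hence $H_{q,0}\in\mathcal P$ and $\Lambda_{\mathcal P}\le q$.

Let an instance have curve $H\in\mathcal P$, and let $H$ be $(\gamma,\kappa)$-bounded. If $\gamma\le q$, then $H_{\gamma,\kappa}\le H$ by Lemma C.2, so $H_{\gamma,\kappa}\in\mathcal P$. If $\gamma>q$, then $\gamma>\Lambda_{\mathcal P}(\alpha)$. In both cases $\gamma+\kappa p\alpha\ge\Lambda_{\mathcal P}(\alpha)$. Thus $\Lambda_H(\alpha)\ge\Lambda_{\mathcal P}(\alpha)$, and Theorem 4.1 gives the lower bound.

Conversely, let $H_{\gamma,\kappa}\in\mathcal P$ and apply Theorem 4.2 to it. The resulting instance has its curve in $\mathcal P$, and every sequential intervention with $\mathrm{DR}\le\alpha$ gains at most $\gamma+\kappa p(\alpha+\epsilon)$. Let $\epsilon\to0$ and take the infimum over $(\gamma,\kappa)$. □

### C.4 Proof of Corollary 4.4

(a) The value $H_{0,\kappa}(s)$ is continuous in $\kappa$ and tends to $(s-q)_+<p\alpha$. So $\kappa_0$ exists, and $\Lambda_{\mathcal P}(\alpha)\le\kappa_0p\alpha$.

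Conversely, let $H_{\gamma,\kappa}(s)\le p\alpha$ and put $\kappa':=\kappa+\gamma/(p\alpha)$. The function $G:=\max\{H_{\gamma,\kappa},p\alpha\}$ satisfies equation 3 with parameters $(0,\kappa')$. By Lemma C.2, $H_{0,\kappa'}(s)\le G(s)=p\alpha$. Hence $\kappa'\ge\kappa_0$, that is, $\gamma+\kappa p\alpha\ge\kappa_0p\alpha$.

For $\kappa\le q/p$ we have $H_{0,\kappa}(s)=ps^{1+\kappa}$. Thus $\kappa_0=\log\alpha/\log s-1$ whenever this number is at most $q/p$, which is the condition $s\le\alpha^p$.

(b) Every curve is $(q,0)$-bounded. Since $H\le p$, every $(\gamma,\kappa)$-bounded curve is also $(\gamma+\kappa p,0)$-bounded. By Lemma C.2, it therefore suffices to consider $\kappa=0$ when $\alpha=1$.

With $p^\star:=p+\gamma$, we have $H_{\gamma,0}(s)=(p^\star s-\gamma)_+$, whose integral is $p^2/(2p^\star)$. By equation 1, its AUC is at least $A$ exactly when $(1-p^\star)/p^\star\le2(1-A)q/p$.

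(c) Integrating equation 6 gives

$$\int_0^1H_{0,\kappa}-\frac{p^2}2=\begin{cases}p/(2+\kappa)-p^2/2,&\kappa\le q/p,\\ q^2/\big(2\kappa(\kappa+2)\big),&\kappa\ge q/p.\end{cases}$$

This is strictly decreasing in $\kappa$. Under the assumption on $A$, it equals $pq(1-A)$ at the point $\kappa^\star\ge q/p$ with $\kappa^\star(\kappa^\star+2)=q/(2p(1-A))$. So $\Lambda_{\mathcal P}(\alpha)\le\kappa^\star p\alpha$, which is the stated bound.

Suppose that $\Lambda_{\mathcal P}(\alpha_i)<(\kappa^\star-\delta)p\alpha_i$ for some $\delta>0$ and a sequence $\alpha_i\to0$. Then there are curves $H_{\gamma_i,\kappa_i}\in\mathcal P$ with $\gamma_i\to0$ and $\kappa_i\le\kappa^\star-\delta$. A subsequence converges to some $H_{0,\kappa}$ with $\kappa<\kappa^\star$ and AUC at least $A$. This contradicts the strict monotonicity above. □

## D PROOFS FOR SECTION 5

**Proof of Proposition 5.1.** On $\{M\le c\}$, let $Z$ be the first prefix of value at most $c$, where a completed response has value $r$. Then $\mathbb E[V(Z)\mid M\le c]=c-\omega$. On a completion with $M>c$, every token has the largest possible weight, so its removed fraction is zero. This gives the bound on the drop rate.

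Let $J(z)$ be the policy's success probability from a prefix $z$. Let $\sigma(z)$ be the base probability that no token after $z$ has Q-value at most $a$. It is positive when $V(z)>a$.

*Second phase.* We claim that, for reachable $z$ in this phase,

$$J(z)-a\ \ge\ \frac{V(z)-a}{\sigma(z)}.\tag{10}$$

This is an equality at completed responses. Otherwise, sum over the candidates $y$ with $e_y:=Q(z,y)-a>0$. Backward induction and the Cauchy–Schwarz inequality give

$$J(z)-a\ \ge\ \frac{\sum_y\pi(y\mid z)\,e_y^2/\sigma(zy)}{\sum_y\pi(y\mid z)\,e_y}\ \ge\ \frac{\sum_y\pi(y\mid z)\,e_y}{\sum_y\pi(y\mid z)\,\sigma(zy)}\ \ge\ \frac{V(z)-a}{\sigma(z)}.$$

In particular, $J\ge V$ in this phase.

*First phase.* Write $w_y:=\min\{1,(Q(z,y)-a)_+/h\}$. These weights are nondecreasing in the Q-value, so backward induction gives $J(z)\ge V(z)>c$. Hence

$$J(z)=\sum_y\pi(y\mid z)\big[w_yJ(zy)+(1-w_y)J(z)\big]\ \ge\ \sum_y\pi(y\mid z)\big[w_yJ(zy)+(1-w_y)c\big].$$

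Iterate this inequality from the prompt up to $Z$, and put $w:=(V(Z)-a)_+/h$. The success probability is at least

$$p-(c-\omega)F_M(c)+\mathbb E\big[wJ(Z)+(1-w)c;\ M\le c\big].$$

By equation 10, the integrand is at least $c-h+hw^2/\sigma(Z)$, where the last term is read as zero if $w=0$. Moreover,

$$h\,\mathbb E[w;M\le c]\ge(h-\omega)F_M(c)>0,\qquad \mathbb E[\sigma(Z);M\le c,\ w>0]=F_M(c)-F_M(a).$$

So $F_M(c)>F_M(a)$, and one more application of Cauchy–Schwarz gives the bound on the gain. □

**Proof of Theorem 5.2.** The instances of Theorem 4.2 give the upper bound for every $\epsilon$, exactly as in Appendix C.3. We prove the lower bound.

Consider an instance with $\epsilon$-small steps. Let $H_M$ be the curve of $M$, and let $c_M$ be the quantile function of $\min\{M,p\}$. We first show that

$$0\le s\,c_M(s)-H_M(s)\le\epsilon.\tag{11}$$

The first token to cross a level $c$ has Q-value in $[c-\epsilon,c]$. The success rate therefore lies in this interval on $\{M<c\}$ for $c\le p$, and on $\{M\le c\}$ for $c<p$. Linear interpolation gives equation 11 whenever $c_M(s)<p$.

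Beyond $s=P(M<p)$, the slope of $H_M$ is at least $p$, because $r\ge M$. There $ps-H_M(s)$ decreases from at most $\epsilon$ to zero, which gives the remaining case.

Now take any sequence of instances as in the theorem, with $\epsilon_n\to0$. Define $f_n$ as in Appendix C.1, for mixtures of band policies, and let $\gamma_n+\kappa_nd$ support it at $p\alpha$. These coefficients are nonnegative, and they are bounded since $f_n\le1$.

Pass to a subsequence along which $f_n(p\alpha)$ tends to its lower limit and $(\gamma_n,\kappa_n)\to(\gamma,\kappa)$. By the Arzelà–Ascoli theorem, we may also assume that the curves converge uniformly to a curve $H$, which lies in $\mathcal P$.

By equation 11, the quantile functions converge to $H(s)/s$. This limit is the quantile function of a distribution function $F$ on $[0,p]$, and $F_M\to F$ at the continuity points of $F$ below $p$.

Fix continuity points $0<a<c<p$ with $F(c)>0$. For large $n$, Proposition 5.1 applies with $\omega\le\epsilon_n$, and the gain of the band policy is at most $\gamma_n+\kappa_ncF_M(c)$. Multiplying by $F_M(c)-F_M(a)$ and letting $n\to\infty$ gives equation 8. That equation is trivial if $F(c)=0$.

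By Lemma C.1, $H$ is $(\gamma,\kappa)$-bounded. Hence $\liminf_nf_n(p\alpha)=\gamma+\kappa p\alpha\ge\Lambda_H(\alpha)\ge\Lambda_{\mathcal P}(\alpha)$. □

## E PROOF FOR SECTION 6

**The instance.** A level starts at $p$. The tokens $+$ and $-$ are equally likely and move it by $1/n$ and $-1/n$. The walk halts as soon as one of the following holds:

- the level is 0 or 1;
- it has made $kn^2$ steps;
- for some $j\in\{1,\dots,n-1\}$, it has made exactly $k$ steps from levels at most $j/n$, and all of them were $+$.

The only candidate is then $\texttt{eos}$, and $r$ is the final level. The level is a bounded martingale, so it equals the value at every state.

For each $j$, the third condition occurs with base probability at most $2^{-k}$. A simple random walk on this grid reaches $\{0,1\}$ in at most $n^2/4$ expected steps from any level. By Markov's inequality on blocks of $n^2$ steps, it avoids $\{0,1\}$ for $kn^2$ steps with probability at most $4^{-k}$. Hence

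$$P_\pi(0<r<1)\le(n-1)2^{-k}+4^{-k}\le1/n.\tag{12}$$

**Claim 1.** Almost surely, both scores are zero when $r=0$ and positive when $r>0$. So $1-A\le P(r>0\mid R=0)\le1/(qn)$.

**Claim 2.** QFD with threshold $c$ never removes $+$. It removes $-$ exactly at the levels up to $j/n$, where $j=\min\{\lceil cn\rceil,n-1\}$. By the third halting condition, it makes at most $k$ such forced steps. Each raises the level by $1/n$, and every other step has mean zero. The gain is therefore at most $k/n$.

**Claim 3.** The drop rate is $cF(c)/p\le c/p$. With $a=0$, equation 5 gives $W\le1/c$, and $W=0$ when $r=0$. By equation 12, the failure probability $\mathbb E_\pi[W(1-r)]$ is at most $1/(cn)$. □
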